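# THE SIZE OF THE INVARIANT MEAN: PROVABLE PANORAMAS FROM ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant Attention replaces each image by a weighted average of optimally rotated and translated images. Unlike an ordinary average, this invariant mean need not fit in the frame of its inputs. In this paper, we determine how much room it needs. For $k\times k$ images, in any number and with any weights, the worst-case number of frames needed to hold the mean to a fixed relative accuracy is of order $k^2/\log k$. For nonnegative images it is of order $k$. The extremal examples come from an unexpected ability of the mechanism. Given the shuffled and arbitrarily moved overlapping patches of a random texture, one iteration returns every patch to its exact relative position. This holds up to a critical number of patches, which we locate within a constant factor.

## 1 INTRODUCTION

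Vision transformers cut an image into patches and repeatedly replace each patch by a weighted average of the others (Vaswani et al., 2017; Dosovitskiy et al., 2020). The paper *Invariant Attention: Provable Clustering Under Transformations*, cited below as [IA], makes this step insensitive to rigid motions by moving the patches into their best joint alignment before averaging. It proves that, for sufficiently similar inputs, the resulting *invariant mean* is unique up to transformation and the iteration clusters.

Alignment introduces a feature that ordinary attention lacks. An average of $k\times k$ images is again $k\times k$, but aligned images may overlap only in part, so their mean may be larger than any of them. The algorithm of [IA] keeps the mean on the input grid, whereas its uniqueness theorem lets the mean occupy the whole plane. This leads to our question: *how large can the invariant mean of small images be?* The immediate bound is $n$ frames for $n$ images. We know of no earlier bound independent of $n$.

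Our main result is that the size is controlled by the resolution alone, and we find its order of growth. Two kinds of arrangement compete. A *panorama* gains from matches between neighboring images, while a *pile* gains from weak coincidences among all pairs. We show that piles always win once the panorama is too large. For the patches of a random texture, we show that the panorama beats every other arrangement until, up to a constant factor, that same size.

Section 2 fixes the model. Section 3 gives the size theorem, and Section 4 gives the reassembly theorem behind its lower bounds. Section 5 works through two examples, and Section 6 discusses related work and limitations. All proofs are in the Appendix.

## 2 FORMULATION: INVARIANT MEANS ON AN UNBOUNDED CANVAS

### 2.1 IMAGES AND TRANSFORMATIONS

A *pixel* is a square $z+[0,1)^2$ with $z\in\mathbb Z^2$. For $k\ge2$, a $k\times k$ *image* is a real function that is constant on pixels and vanishes outside a $k\times k$ block of them. A *frame* is any square of side $k$ in the plane. A rigid motion $g\in\mathrm{SE}(2)$ acts by $gv=v\circ g^{-1}$.

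Norms and inner products are those of $L^2(\mathbb R^2)$ unless indicated, and we call $\|v\|^2$ the *energy* of $v$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 INVARIANT MEAN AND INVARIANT WEIGHTS

Given weights $w_i\ge0$ summing to one, an *invariant mean* is the $\mu$ in a global minimizer of

$$\min_{\mu\in L^2,\ g_1,\dots,g_n\in\mathrm{SE}(2)}\ \sum_{i=1}^n w_i\|g_iv_i-\mu\|^2. \tag{2.1}$$

Expanding the squares shows that $\mu=\sum_i w_ig_iv_i$, where the *arrangement* $(g_i)$ maximizes $\|\sum_iw_ig_iv_i\|$.

Call two placed images *close* if their centers are within distance $2k$. Images that are not close do not overlap. We may therefore translate the connected components of the closeness graph, keeping them apart, without changing that graph or any inner product. This *confines* all centers to a disc of radius $5kn$. In particular, the maximum exists by compactness.

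Invariant Attention with the RBF kernel replaces each $v_j$ by an invariant mean with weights

$$W_{ij}=\frac{\exp(-\beta d_{ij}^2)}{\sum_l\exp(-\beta d_{lj}^2)},\qquad d_{ij}=\min_g\|gv_i-v_j\|. \tag{2.2}$$

### 2.3 MEASURING SIZE

Let $N_\varepsilon(\mu)$ be the least number of frames whose union $U$ satisfies $\|\mu\mathbf 1_{U^c}\|\le\varepsilon\|\mu\|$. Thus $N_0(\mu)$ frames cover the entire support.

Let $N_\varepsilon(k)$ be the supremum of $N_\varepsilon(\mu)$ over all invariant means of $k\times k$ images, with any $n$ and any weights. Define $N^+_\varepsilon(k)$ in the same way for nonnegative images.

## 3 SIZE OF THE INVARIANT MEAN (UP TO CONSTANTS)

**Alignment Prevents Cancellation.** Any images $u_i$ can be moved so that their sum has norm at least $\gamma\sum_i\|u_i\|$. Here $\gamma$ is of order $\sqrt{\log k}/k$ in general, and $\gamma=k^{-1/2}$ for nonnegative images. Images spread evenly over $L$ frames retain only a fraction of order $L^{-1/2}$ of $\sum_i\|u_i\|$. This suggests that an optimal arrangement occupies at most about $\gamma^{-2}$ frames. Our first theorem confirms this and shows that it is sharp.

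**Theorem 3.1 (Size of the Invariant Mean)** *For all $k\ge2$ and $0<\varepsilon\le\frac12$,*

$$c\,\frac{k^2}{\log k}\le N_\varepsilon(k)\le C\,\frac{k^2}{\log k}\,\log^3\frac1\varepsilon,\qquad\quad c\,k\le N^+_\varepsilon(k)\le C\,k\,\log^3\frac1\varepsilon .$$

*Moreover, $N_0^+(k)\le Ck\log^3k$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix D.

**Approximate Minimizers.** The mean may need a canvas that grows much faster than the frame. The optimal *value* of (2.1), in contrast, can be approached on a bounded number of frames.

**Proposition 3.2** *Let $\mu$ be an invariant mean of $k\times k$ images, and let $0<\varepsilon<1$. Some arrangement places all the images in one square of side $Ck\varepsilon^{-3/2}$ and satisfies $\|\sum_iw_ig_iv_i\|^2\ge(1-\varepsilon)\|\mu\|^2$.*

The proof is in Appendix A. It follows that the lower bounds of Theorem 3.1 cannot come from comparing energies up to a fixed factor. We obtain them by identifying the minimizer exactly.

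## 4 INVARIANT ATTENTION REASSEMBLES

Let $k=2q$ and $\ell\ge2$. Let $X$ be a random image on $[0,(\ell+1)q)^2$ with independent pixels, drawn from one of two models. In each, $E$ is the expected energy of a $q\times q$ block.

| Texture | Pixel values | $E$ | Critical number $n_*$ |
|---|---|---|---|
| signed | $\pm1$ with equal probability | $q^2$ | $q^2/\log q$ |
| sparse | $1$ with probability $1/q$, otherwise $0$ | $q$ | $q$ |

Cut $X$ into $n=\ell^2$ patches of size $k\times k$, with stride $k/2$:

$$v_p=X\mathbf 1_{\Omega_p},\qquad \Omega_p=qp+[-q,q)^2,\qquad p\in\{1,\dots,\ell\}^2 .$$

By invariance, we may shuffle the patches and move each one arbitrarily without changing the problem.

Call positive weights *balanced* if no weight exceeds three times another. For such weights, the *panorama* $\sum_pw_pv_p$ is the whole texture $X$ multiplied by a positive window that varies by a factor of at most $12$.

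**Theorem 4.1 (Exact Reassembly)** *For either texture, the following hold with probability tending to one as $k\to\infty$, uniformly in $\ell$.*

*(i) If $n\le c\,n_*$, then for all balanced weights, the optimal arrangements in (2.1) are exactly those in which all $g_p$ are equal. The invariant mean is therefore unique up to transformation, and it is the panorama.*

*(ii) If $n\ge C\,n_*$, then the panorama is not an invariant mean for any balanced weights.*

Uniqueness here does not come from similarity of the inputs, since most pairs of patches are independent. The conclusion also persists under iteration.

**Corollary 4.2** *Let $n\le c\,n_*$ and $0\le\beta\le1/(16E)$. With probability tending to one, every output of every iteration of Invariant Attention on these patches is, up to transformation, a panorama with balanced weights. The outputs converge, up to transformation, to a single such panorama.*

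The proofs occupy Appendices B–D. They compare the energy lost by tearing the panorama with the energy gained by overlapping the pieces. The key geometric fact is that $B$ tears can create only $O(B(B+\ell))$ new overlaps, even though the pieces may rotate and bend.

## 5 EXAMPLES

**Example 1: A Panorama and a Pile.** With equal weights, the signed panorama has energy $(4\ell-2)^2q^2/\ell^4$, which is just below $4k^2/n$ for large $n$. Placing a $+1$ pixel of every patch at one location gives energy at least $1$. This simple pile wins when $n\ge4k^2$. Theorem 4.1 shows that better piles win sooner by a factor of order $\log k$, and that no arrangement wins sooner than that.

**Example 2: Adding Brightness.** Add $1$ to every pixel of the signed texture, and let $k$ be large. Stacking all the frames now gives energy at least $(1-o(1))k^2$, from the constant component alone. The panorama has energy at most $(8+o(1))k^2/n$, so it already loses with nine patches. A change of brightness thus destroys reassembly, which is why the extremal nonnegative texture is sparse.

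## 6 DISCUSSION AND RELATED WORK

The invariant mean is a Fréchet mean in an orbit space, closely related to the Procrustes and Ziezold means of shape analysis (Huckemann, 2012). The nearest guarantees are the uniqueness and clustering theorems of [IA], which concern tightly concentrated data. For finite groups, Mixon et al. (2026) prove generic uniqueness and give optimality certificates that can succeed beyond pairwise aligned data. Their setting is finite-dimensional, so the question of size does not arise. For dynamic time warping, Jain & Schultz (2016) bound the length of a mean by a quantity that grows linearly with the sample size.

Recovering a random labeling from its local views is the shotgun assembly problem of Mossel & Ross (2019). Ding & Liu (2022) found its sharp threshold on the lattice. When all patches are given, patches of side of order $\sqrt{\log M}$ determine an $M\times M$ image. Theorem 4.1 concerns a fixed least-squares objective that was not designed for assembly and that allows arbitrary overlaps. Its threshold for the signed texture is $M\asymp k^2/\sqrt{\log k}$. Mapping patches to a shared canvas also underlies the epitomes of Jojic et al. (2003), where the user chooses the canvas size.

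Several of our tools are borrowed. Testing the norm of the mean against a template follows Devilliers et al. (2017). The gain from aligning with noise is the "Einstein from noise" effect (Balanov et al., 2024). The crossing count in Appendix B adapts the planar argument of Loomis & Whitney (1949), and the shifted grid in Proposition 3.2 follows Hochbaum & Maass (1985).

**Limitations and Future Work.** Our results concern global minimizers of (2.1), and we do not claim that gradient descent finds them. We model pixels as squares, whereas the implementation in [IA] uses cubic interpolation. Our proof of exact reassembly uses the sharp pixel edges, and we expect only approximate reassembly for smooth interpolation. The optimal dependence on $\varepsilon$, the constant in the threshold, and the finiteness of $N_0(k)$ for signed images remain open.

## REFERENCES

[IA] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript.

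A. Balanov, W. Huleihel, T. Bendory. Einstein from noise: statistical analysis. arXiv preprint, 2024.

L. Devilliers, S. Allassonnière, A. Trouvé, X. Pennec. Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. *Entropy*, 2017.

J. Ding, H. Liu. Shotgun assembly threshold for lattice labeling model. arXiv:2205.01327, 2022.

A. Dosovitskiy et al. An image is worth 16×16 words. arXiv:2010.11929, 2020.

D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.

S. Huckemann. On the meaning of mean shape. *Ann. Inst. Statist. Math.*, 2012. arXiv:1002.0795.

B. Jain, D. Schultz. On the existence of a sample mean in dynamic time warping spaces. arXiv:1610.04460, 2016.

N. Jojic, B. Frey, A. Kannan. Epitomic analysis of appearance and shape. *ICCV*, 2003.

L. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 1949.

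D. Mixon, T. Needham, N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.

M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## APPENDIX

Besides the Chernoff and Hoeffding bounds, we use two standard results.

**Sudakov's inequality** (Vershynin, 2018, Theorem 7.4.1). If $G$ is a standard Gaussian vector and $y_1,\dots,y_m$ are at mutual distances at least $a$, then $\mathbb E\max_j\langle G,y_j\rangle\ge ca\sqrt{\log m}$.

**The Hanson–Wright inequality** (Rudelson & Vershynin, 2013). If $\xi$ has independent uniform $\pm1$ entries and $A$ has zero diagonal, then for every $u>0$,

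$$\mathbb P\big(\xi^{\mathsf T}A\xi>C(\|A\|_F\sqrt u+\|A\|_{\rm op}u)\big)\le2e^{-u}.$$

## A UPPER BOUNDS

### A.1 ALIGNMENT PREVENTS CANCELLATION

**Lemma A.1** *For any $k\times k$ images $u_1,\dots,u_n$,*

$$M:=\max_{(g_i)}\Big\|\sum_ig_iu_i\Big\|\ge\gamma\sum_i\|u_i\|,$$

*where $\gamma=c\sqrt{\log k}/k$. For nonnegative images one can take $\gamma=k^{-1/2}$.*

*Proof.* Suppose first that the images are nonnegative. Superposing their brightest pixels gives $M\ge\sum_i\|u_i\|_\infty$. Superposing their frames gives $M\ge k^{-1}\sum_i\|u_i\|_1$. Multiply these bounds, then use Cauchy–Schwarz and $\|u\|^2\le\|u\|_\infty\|u\|_1$.

In the general case, we may assume that the images lie in the space $V$ of images on $[0,k)^2$. For compactly supported $Z\in L^2$, put $H_Z(v)=\sup_g\langle gv,Z\rangle\ge0$. Then $\sum_iH_Z(u_i)\le M\|Z\|$. It suffices to construct random $Z_1,Z_2$ with $\mathbb E\|Z_j\|\le1$ such that every unit $v\in V$ satisfies

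$$\mathbb EH_{Z_1}(v)+\mathbb EH_{Z_2}(v)\ge c\sqrt{\log k}/k. \tag{A.1}$$

For bounded $k$, a standard Gaussian on $V$ divided by $k$ suffices. So assume that $k$ is large. Use the transform $\hat v(\xi)=\int v(x)e^{-2\pi i x\cdot\xi}dx$, and let $\Pi$ project onto frequencies $|\xi|\le k^{-1/2}$. This projection commutes with rigid motions.

*Low frequencies.* The compression $T$ of $\Pi$ to $V$ has trace $\sum_P\|\Pi\mathbf 1_P\|^2\le k^2\cdot\pi/k$, where $P$ runs over the pixels. Let $Z_1$ be a centered Gaussian on $V$ with covariance $T/(\pi k)$. If $\|\Pi v\|^2\ge\frac12$, then

$$\mathbb EH_{Z_1}(v)\ge\mathbb E\langle v,Z_1\rangle_+\ge c/\sqrt k,$$

which gives (A.1).

*High frequencies.* Now suppose that $u=v-\Pi v$ has $\|u\|^2\ge\frac12$. We first find many well separated copies of $v$.

Let $\tilde v$ be the Fourier transform in the second variable. Cauchy–Schwarz gives

$$|\hat v(\xi_1,\xi_2)|^2\le k\int|\tilde v(x_1,\xi_2)|^2dx_1,$$

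and the right side has integral $k$ in $\xi_2$. On each of the two arcs of the circle $|\xi|=r$ where $|\xi_1|\ge|\xi_2|$, arclength is at most $\sqrt2\,d\xi_2$. The other two arcs are treated symmetrically. Hence the average of $|\hat v|^2$ over this circle is at most $4\sqrt2k/(2\pi r)\le k/r$.

Let $g,g'$ be independent, each a uniform rotation about the origin followed by a translation uniform in $[0,k]^2$. Write $R,R'$ for the rotations. Plancherel's theorem in one translation variable gives

$$\mathbb E\langle gu,g'u\rangle^2\le k^{-2}\,\mathbb E\int|\hat u(R^{-1}\xi)|^2|\hat u(R'^{-1}\xi)|^2d\xi\le k^{-2}k^{3/2}=k^{-1/2}.$$

By Markov's inequality and a union bound, there are $m=\lceil k^{1/5}\rceil$ such motions with $\langle g_au,g_bu\rangle\le\frac14$ for all $a\ne b$. Then $\|g_av-g_bv\|^2\ge\|g_au-g_bu\|^2\ge\frac12$. All these copies are supported in $[-3k,3k]^2$.

We next reduce the dimension. A shift by $s\in[-1,1]$ along a coordinate axis changes $v$ by at most $4|s|$ in squared norm. Consequently every $f=gv$ satisfies $\|f(\cdot+z)-f\|^2\le16|z|$ for $|z|\le1$.

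Divide $[-3k,3k]^2$ into squares $S$ of side $h=2^{-12}$, and let $\Pi_h$ project onto the functions constant on them. For $f=g_av$,

$$\|f-\Pi_hf\|^2=\frac1{2h^2}\sum_S\iint_{S\times S}|f(x)-f(y)|^2\,dx\,dy\le64h=\frac1{64}.$$

The vectors $\Pi_hg_av$ are therefore at mutual distances at least $0.4$, in a space of dimension $d=(6k/h)^2$ that does not depend on $v$. Let $Z_2$ be a standard Gaussian on this space, divided by $\sqrt d$. Sudakov's inequality gives $\mathbb EH_{Z_2}(v)\ge c\sqrt{(\log m)/d}$, which proves (A.1). ∎

### A.2 PROOF OF THE UPPER BOUNDS IN THEOREM 3.1

Write $\mu=\sum_iu_i$, with $u_i=w_ig_iv_i$ optimally placed. The case $\mu=0$ is trivial, so normalize $\|\mu\|=1$.

Divide the plane into *cells* of side $k$. Measure the distance between cells by the maximum norm of the difference of their indices. Assign each $u_i$ to the cell containing its center. It is supported within distance $1$ of that cell, so it can overlap only terms assigned within distance $2$. Let $b_z$ be the sum of $\|u_i\|$ over the terms assigned to cell $z$. Lemma A.1 gives $\sum_zb_z\le1/\gamma$.

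For a set $I$ of indices, put $u_I=\sum_{i\in I}u_i$. We may remove these terms, rearrange them by Lemma A.1, and put them far away. Optimality gives $\|\mu-u_I\|^2+\gamma^2(\sum_I\|u_i\|)^2\le1$, and hence

$$\gamma^2\Big(\sum_{i\in I}\|u_i\|\Big)^2\le2\sum_{i\in I}\langle u_i,\mu\rangle. \tag{A.2}$$

For integers $s\ge0$, set $\theta_s=2^{-s}\gamma$ and $U_s=\{z:b_z>\theta_s\}$. Let $I_s$ consist of the indices assigned at distance greater than $2$ from $U_s$. For $i\in I_s$,

$$\sum_j|\langle u_i,u_j\rangle|\le25\,\theta_s\|u_i\|. \tag{A.3}$$

Combining (A.2) and (A.3) gives

$$\sum_{i\in I_s}\|u_i\|\le50\,\theta_s\gamma^{-2},\qquad \|u_{I_s}\|^2\le1250\cdot4^{-s}. \tag{A.4}$$

We have $|U_0|\le\gamma^{-2}$. By the first bound in (A.4), at most $100\gamma^{-2}$ cells of $U_{s+1}$ lie at distance greater than $2$ from $U_s$. By induction, $U_s$ lies within distance $2s$ of a set of at most $100(s+1)\gamma^{-2}$ cells.

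The function $\mu-u_{I_s}$ is supported within distance $3$ of $U_s$, and hence on at most

$$100(s+1)(4s+7)^2\gamma^{-2} \tag{A.5}$$

cells. By the second bound in (A.4), some $s\le C\log(1/\varepsilon)$ gives $\|u_{I_s}\|\le\varepsilon$. This proves both upper bounds for $\varepsilon>0$.

It remains to bound the full support for nonnegative images. Since $1=\|\mu\|^2\le25\gamma^{-1}\max_zb_z$, some cell $z$ has $b_z\ge\gamma/25$. Let $u_z$ be the sum of its terms. Nonnegative pixel images satisfy $\int u\ge\|u\|$, so $\int u_z\ge b_z$.

Optimality in (2.1) gives $\langle u_i,\mu\rangle\ge\langle gu_i,\mu\rangle\ge\langle gu_i,u_z\rangle$ for all $i$ and $g$. Average over the translations that put the center of $u_i$ in the $5\times5$ block of cells around $z$. This gives

$$\langle u_i,\mu\rangle\ge\frac{\int u_i\int u_z}{25k^2}\ge\frac{\gamma\|u_i\|}{625k^2}.$$

If $2^s>25^3k^2$, comparison with (A.3) forces $u_i=0$ for all $i\in I_s$. Now (A.5) gives $N_0^+(k)\le Ck\log^3k$. ∎

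### A.3 PROOF OF PROPOSITION 3.2

Keep the cell sums $u_z$ from above. Moving them far apart shows that $\sum_z\|u_z\|^2\le\|\mu\|^2$.

Group the cells into $R\times R$ blocks $T$ with a uniformly random offset, and let $u_T$ be the block sums. Two cells within distance $2$ are separated with probability at most $4/R$. Each cell has $24$ such neighbors, so some offset gives

$$\sum_T\|u_T\|^2\ge(1-96/R)\|\mu\|^2.$$

Translate every block into one square of side $(R+2)k$, and call the translated sums $\tilde u_T$. Form an $s\times s$ array of copies of this square, and send each block to an independent uniformly chosen copy. The expected energy is

$$(1-s^{-2})\sum_T\|u_T\|^2+s^{-2}\Big\|\sum_T\tilde u_T\Big\|^2.$$

Take $R=\lceil192/\varepsilon\rceil$ and $s=\lceil\sqrt{2/\varepsilon}\,\rceil$. ∎

## B FEW TEARS CREATE FEW OVERLAPS

Identify the plane with $\mathbb C$. For an arrangement of the patches of Section 4, let $R_p$ be the unit complex number giving the rotation of $g_p$. Let $x_p=g_p(qp)$ be the placed center. Let $K$ count the ordered close pairs, meaning those with $|x_p-x_{p'}|\le4q$, including $p=p'$.

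A *link* is a pair $\lambda=\{p,p'\}$ with $|p-p'|=1$. Its *strain* is

$$\delta_\lambda=\sup_{x\in\Omega_p\cap\Omega_{p'}}|g_px-g_{p'}x| .$$

The link is *intact* if $\delta_\lambda\le1$, and *torn* otherwise. Let $B$ be the number of torn links. The overlap $\Omega_p\cap\Omega_{p'}$ is a $q\times2q$ rectangle whose closure contains $qp$ and $qp'$. Hence

$$|R_p-R_{p'}|\le\delta_\lambda/q,\qquad |x_{p'}-x_p-qR_p(p'-p)|\le\delta_\lambda. \tag{B.1}$$

**Lemma B.1** *Suppose that $\ell\le q/100$. Then $K\le C(B+\ell)^2$. If $B<\ell$, then all but $CB\ell$ close pairs are joined by a path of at most $25$ intact links.*

*Proof.* Summing (B.1) along a path of $m$ intact links from $p$ to $r$ gives

$$|R_r-R_p|\le m/q,\qquad |x_r-x_p-qR_p(r-p)|\le m^2. \tag{B.2}$$

Cut every row and column of the index grid at its torn links. This produces $2\ell+B$ *segments*, some of which may be single indices. At most $2B$ segments are not whole rows or columns.

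Consider a close pair $(p,p')$. Let $\sigma$ be the row segment through $p$, which has direction $\omega=R_p$ there. The row and column segments through $p'$ have directions $R_{p'}$ and $iR_{p'}$. Choose one of them, $\sigma'$, whose direction $\omega'$ satisfies $|\mathrm{Im}(\omega'\bar\omega)|\ge1/\sqrt2$. Charge the pair to $(\sigma,\sigma')$.

Let $(r,r')\in\sigma\times\sigma'$ be any close pair, at signed offsets $a,a'$ from $p,p'$ along the segments. We have $|a|,|a'|\le q/100$, and the angle condition gives $|a\omega-a'\omega'|\ge(|a|+|a'|)/3$. By (B.2),

$$8q\ge|(x_r-x_p)-(x_{r'}-x_{p'})|\ge\Big(\frac13-\frac1{100}\Big)q\,(|a|+|a'|).$$

Therefore

$$|a|+|a'|\le25. \tag{B.3}$$

Each pair of segments is thus charged at most $C$ times, which proves the first claim.

Now let $B<\ell$. At most $CB\ell$ close pairs are charged to segments that are not both whole. Suppose that $(p,p')$ is charged to two whole segments.

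If both were rows, we could join $p$ to $p'$ by at most $3\ell$ intact links through a whole column, which exists since $B<\ell$. Then (B.2) would give $|R_p-R_{p'}|\le0.03$, contradicting the angle condition.

So $\sigma'$ is a column, and it meets $\sigma$ at some index $r$. Applying (B.3) to the close pair $(r,r)$ gives the required path. ∎

## C ESTIMATES FOR RANDOM TEXTURES

Divide $X$ into *tiles* $X_t=X\mathbf 1_{Q_t}$, where $Q_t=qt+[0,q)^2$ and $t\in\{0,\dots,\ell\}^2$. Write $p\ni t$ when $Q_t\subset\Omega_p$. Each patch consists of four tiles, and each tile lies in at most four patches.

Rescale balanced weights so that they lie in $[1,3]$. Define

$$f_t=\sum_{p\ni t}w_pg_pX_t,\qquad Y=\sum_{t\ne t'}\langle f_t,f_{t'}\rangle,\qquad \delta_t(g)=\sup_{x\in Q_t}|gx-x| .$$

Thus $Y$ is the energy gained from overlaps between different tiles.

**Lemma C.1** *There is an absolute $c_0>0$ with the following property. For every $\eta>0$ there is $c_\eta>0$ such that, if $\ell^2\le c_\eta n_*$, the following all hold with probability $1-o(1)$.*

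- **(R0)** *$E/2\le\|X_t\|^2\le2E$ for all $t$.*
- **(R1)** *$\|gX_t-X_t\|^2\ge c_0E\min(1,\delta_t(g))$ for all $t$ and $g$.*
- **(R2)** *$\langle gX_t,X_{t'}\rangle\le\eta E\min(1/\ell,\delta_t(g))$ for all $t\ne t'$ and all $g$.*
- **(R3)** *$Y\le\eta E\sqrt K$ for all arrangements and all $w\in[1,3]^n$.*

*Proof.* There are at most $Cq^2$ tiles and $E\ge q$, so (R0) follows from Chernoff's bound.

**Nets.** Suppose that two motions differ by at most $\theta\le1$ on $Q_t$. The corresponding copies of $X_t$ disagree only near pixel edges, so they differ by at most $Cq^2\theta$ in squared norm.

By confinement (Section 2.2), it suffices to consider centers in a disc of radius $q^4$. Round centers, angles and weights to a grid of mesh $q^{-20}$. This leaves $q^{C}$ choices for each placed tile or patch. It changes any sum of $Cq^4$ weighted inner products of tiles by $o(1)$. We call the rounded choices the *net*.

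**Proof of (R1).** Put $\delta=\delta_t(g)$. The displacement $|gx-x|$ equals $\delta$ at some corner of $Q_t$, and its Lipschitz constant is at most $\sqrt2\delta/q$. It is therefore at least $\delta/2$ on the square of side $\lfloor q/4\rfloor$ at that corner.

For a pixel $P$ with center $z$, we claim that

$$|gP\setminus P|\ge\min(1,|gz-z|/3).$$

This is clear if $gP$ misses $P$. Otherwise, $gz-z=\int_{gP\setminus P}x\,dx-\int_{P\setminus gP}x\,dx$. The two domains have equal area and lie in a set of diameter at most $2\sqrt2$, which proves the claim.

Call $P$ *marked* if $X_t=1$ on $P$ and $X_t\le0$ on every other pixel meeting $gP$. Each marked pixel in the corner square contributes at least $\min(1,\delta)/6$ to

$$\int|X_t(x)-X_t(gx)|^2dx=\|gX_t-X_t\|^2.$$

It remains to find $cE$ marked pixels there.

Suppose that $\delta\le1$. A pixel of value $1$ whose eight neighbors are nonpositive is marked for all such $g$ at once. This pattern has probability at least $cE/q^2$. Apply Chernoff's bound to disjoint $3\times3$ blocks. With probability $1-o(1)$, every corner square of every tile contains $cE$ occurrences.

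Suppose that $\delta>1$. If $gQ_t$ misses $Q_t$, use (R0). Otherwise it suffices to treat net motions with $\delta\ge\frac12$. For a fixed motion, each pixel is marked with probability at least $cE/q^2$. Each marking event depends on at most ten pixels, and each pixel affects at most ten events. We can thus select $cq^2$ independent events in the corner square. At least $cE$ of them occur, except with probability $e^{-cE}$. A union bound over tiles and the net completes the proof.

**Proof of (R2).** Conditionally on $X_t$, the inner product is a linear combination of the pixels of $X_{t'}$, with coefficients in $[-1,1]$. In the sparse case the coefficients are nonnegative, and under (R0) they sum to at most $2q$. The conditional mean is then at most $2$. Hoeffding's and Chernoff's bounds, with a union bound over the net, give

$$\langle gX_t,X_{t'}\rangle\le\begin{cases}Cq\sqrt{\log q}&\text{(signed)},\\ C\log q&\text{(sparse)}\end{cases} \tag{C.1}$$

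for all $g$ and all $t\ne t'$. In both cases this is at most $\eta E/\ell$ when $c_\eta$ is small and $q$ is large.

It remains to treat $\delta=\delta_t(g)<1/\ell$. Only points within $\delta$ of $\partial Q_t$ can leave $Q_t$. The inner product is therefore at most $2\delta$ times the number of nonzero boundary pixels of $X_t$. That number is at most $4q$ in the signed case. In the sparse case it is at most $C\log q$ for all $t$, with probability $1-o(1)$. Both bounds are $o(E)$.

**Proof of (R3), signed texture.** Fix an arrangement and weights in the net. Let $K'$ count the ordered pairs of centers within distance $3q$.

The quantity $Y$ is a quadratic form in the pixel values, whose matrix $A$ has zero diagonal. Its $(t,t')$ block has size $q^2\times q^2$ and operator norm at most $12^2$. The block vanishes unless some $p\ni t$ and $p'\ni t'$ have centers within $3q$. Hence $\|A\|_F\le Cq\sqrt{K'}$.

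A disc of radius $3q$ is covered by $C$ sets of diameter $3q$, so it contains at most $C\sqrt{K'}$ centers. Each block row and block column of $A$ thus has at most $C\sqrt{K'}$ nonzero blocks. This gives $\|A\|_{\rm op}\le C\sqrt{K'}$.

The net has $q^{C\ell^2}$ elements. Apply Hanson–Wright with $u$ a sufficiently large absolute multiple of $\ell^2\log q$. For small $c_\eta$ we have $u\le q^2$, so with probability $1-o(1)$,

$$Y\le Cq\ell\sqrt{\log q}\,\sqrt{K'}$$

throughout the net. The count $K'$ after rounding is at most the count $K$ before rounding. Since $\ell\sqrt{\log q}\le\sqrt{c_\eta}\,q$, this proves (R3).

**Proof of (R3), sparse texture.** Put $m=\lceil\log q\rceil$. We first show that, with probability $1-o(1)$, all distinct tiles $t_1,\dots,t_m$ and all motions $h_1,\dots,h_m$ satisfy

$$\sum_{a<b}\langle h_aX_{t_a},h_bX_{t_b}\rangle\le Cm^2. \tag{C.2}$$

Fix the tiles and motions, and reveal the tiles in order. The sum $S_j=\sum_{a\le j}h_aX_{t_a}$ takes values in $\{0,\dots,m\}$. Put $Z_j=\int\binom{S_j}2$, so that $Z_m$ is the left side of (C.2).

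In $Z_{j+1}-Z_j$, the coefficient of the new pixel $P$ is $\int_{h_{j+1}P}S_j$. Use independence, Jensen's inequality on each pixel, and the bound $e^{s/2}-1\le s+e^{m/2}\binom s2$ for integers $0\le s\le m$. These give

$$\log\mathbb E\big[e^{(Z_{j+1}-Z_j)/2}\,\big|\,X_{t_1},\dots,X_{t_j}\big]\le\frac1q\int(e^{S_j/2}-1)\le\frac1q\Big(\int S_j+e^{m/2}Z_j\Big).$$

Fix a constant $L$, and stop as soon as $\int S_j>2qm$ or $Z_j>Lm^2$. Before stopping, the right side is at most $3m$ for large $q$. Under (R0), the first stopping condition never occurs. Markov's inequality for the stopped process yields

$$\mathbb P\big(\text{(R0) holds and }Z_m>Lm^2\big)\le e^{(3-L/2)m^2}.$$

There are at most $q^{Cm}\le e^{Cm^2}$ choices of tiles and net motions. Taking $L$ large proves (C.2).

Next consider any family of $r$ placed tiles in which each tile occurs at most four times. Let $\Sigma$ be the sum of inner products over ordered pairs of members coming from different tiles. All these inner products are nonnegative.

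If $r\ge8m^2$, draw $m$ members independently and uniformly. Given two draws from different tiles, all the draws come from distinct tiles with probability at least $1-\binom m2\frac4r\ge\frac34$. Averaging (C.2) gives $\frac34\binom m2\Sigma/r^2\le Cm^2$. If $r<8m^2$, then (C.1) gives $\Sigma\le Cr^2\log q$. In either case,

$$\Sigma\le C(r^2+r\log^3q). \tag{C.3}$$

Divide the plane into cells of side $2q$, and let $n_z$ count the patch centers in cell $z$. Then $\sum_zn_z=\ell^2$ and $\sum_zn_z^2\le K$. Apply (C.3) to the placed tiles of all patches centered in each $5\times5$ block of cells. Every overlapping pair occurs in one of these families. Summing, and using $\ell^2\le K\le\ell^4$, we obtain

$$Y\le C(K+\ell^2\log^3q)\le C(\ell^2+\ell\log^3q)\sqrt K.$$

Since $\ell^2\le c_\eta q$, this proves (R3). ∎

## D REASSEMBLY AND LOWER BOUNDS

### D.1 PROOF OF THEOREM 4.1

**Part (i).** Work on the event of Lemma C.1, with a small absolute $\eta$ chosen below. For large $q$ we have $\ell\le q/100$, so Lemma B.1 applies. For any arrangement, put

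$$D=\sum_\lambda\min(1,\delta_\lambda).$$

Then $D\ge B$, and $D=0$ exactly when all $g_p$ are equal.

For each tile,

$$\|f_t\|^2=\Big(\sum_{p\ni t}w_p\Big)^2\|X_t\|^2-\sum_{\{p,p'\}:\ p,p'\ni t}w_pw_{p'}\|g_pX_t-g_{p'}X_t\|^2 .$$

The first terms sum over $t$ to the energy of the panorama. The overlap of a link $\lambda=\{p,p'\}$ consists of two tiles, and one of them has $\delta_t(g_{p'}^{-1}g_p)=\delta_\lambda$. Therefore (R1) gives

$$\Big\|\sum_pw_pg_pv_p\Big\|^2\le\Big\|\sum_pw_pv_p\Big\|^2-c_0ED+Y. \tag{D.1}$$

We claim that $Y\le C\eta ED$. If $B\ge\ell$, then (R3) and Lemma B.1 give $Y\le C\eta EB$, as required.

If $B<\ell$, expand

$$Y=\sum_{(p,p')\text{ close}}w_pw_{p'}\sum_{\substack{t\ne t'\\ p\ni t,\ p'\ni t'}}\langle g_{p'}^{-1}g_pX_t,X_{t'}\rangle .$$

By (R2), each of the at most $CB\ell$ exceptional pairs in Lemma B.1 contributes at most $C\eta E/\ell$. Their total is at most $C\eta EB$.

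Every other close pair is joined by a path of at most $25$ intact links. By (B.1), the two motions of a link $\lambda$ differ by at most $C\delta_\lambda$ at all points within distance $30q$ of its overlap. Hence, for $p\ni t$,

$$\delta_t(g_{p'}^{-1}g_p)\le C\sum_{\lambda\text{ on the path}}\delta_\lambda.$$

Each link lies on at most $C$ of these paths. By (R2), these pairs contribute at most $C\eta E\sum_{\lambda\text{ intact}}\delta_\lambda$. This proves the claim.

Choose $\eta$ so that $C\eta\le c_0/2$. By (D.1), every arrangement has energy at least $c_0ED/2$ below that of the panorama. This proves (i).

**Part (ii).** With probability $1-o(1)$, uniformly in $\ell$, we have $\|X\|^2\le CnE$ and at least half of the patches have energy at least $E$. These statements are deterministic for the signed texture. For the sparse texture, they follow from Chernoff's bound and from Markov's inequality applied to the number of deficient patches.

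For weights in $[1,3]$, the panorama then has norm at most $C\sqrt{nE}$. Lemma A.1 supplies an arrangement of norm at least $\gamma n\sqrt E/2$. The latter is larger when $n\ge C\gamma^{-2}$, and $\gamma^{-2}\le Cn_*$ for both textures. ∎

### D.2 PROOF OF COROLLARY 4.2

Work on the event used in part (i), with weights again summing to one. By (R0) and convexity, every input and output has energy at most $8E$. Moving two of them apart shows that $d_{ij}^2\le16E$. The weights (2.2) are therefore balanced at every iteration, and Theorem 4.1 settles the first iteration.

Suppose that the current outputs are, up to transformation, $y_i=\sum_pa_{pi}v_p$, with each $(a_{pi})_p$ balanced. Fix $j$ and put $w_p=\sum_iW_{ij}a_{pi}$. These weights are again balanced. Independently for each $p$, choose an index $i(p)$ that equals $i$ with probability $W_{ij}a_{pi}/w_p>0$. For any motions $(g_i)$,

$$\sum_iW_{ij}g_iy_i=\mathbb E\sum_pw_pg_{i(p)}v_p .$$

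By Theorem 4.1 and the triangle inequality, the norm of this sum is at most $\|\sum_pw_pv_p\|$. The inequality is strict unless all $g_i$ are equal. The next output is thus the panorama $\sum_pw_pv_p$, up to transformation.

Finally, $W_{ij}\ge1/(3n)$. The convex hulls of the coefficient vectors are therefore nested, and each iteration multiplies their diameter by at most $2/3$. They shrink to a single balanced vector. ∎

### D.3 PROOF OF THE LOWER BOUNDS IN THEOREM 3.1

Bounded values of $k$ are covered by decreasing $c$. For large $k$, put $q=\lfloor k/2\rfloor$, padding the patches with zeros if $k$ is odd. Take the largest $n=\ell^2$ allowed by Theorem 4.1(i), equal weights, and a texture satisfying Lemma C.1.

The invariant mean $\mu$ is the panorama. By (R0), its energy on each of the $(\ell+1)^2$ tiles lies between $E/(2n^2)$ and $32E/n^2$. A frame meets at most $16$ tiles, so at least $cn$ frames are needed to hold three quarters of the energy. Hence $N_\varepsilon(\mu)\ge cn_*$ for all $\varepsilon\le\frac12$.

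The signed texture gives $N_\varepsilon(k)\ge ck^2/\log k$, and the sparse texture gives $N_\varepsilon^+(k)\ge ck$. ∎
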